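# Message Passing on Triangulations: Edge-Based GNNs Are Complete on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The EB-1WL test of Barceló et al. colors the ordered edges of a graph by passing messages along its triangles. We ask whether it decides isomorphism of graphs that are made of triangles, that is, graphs that triangulate a surface. The test receives only the graph and is not told which triangles are faces. Our results are as follows. (1) EB-1WL distinguishes any two non-isomorphic maximal planar graphs and computes the orbits of their ordered edges. Completeness on this class was known for 2WL, which needs quadratic memory; EB-1WL needs linear memory and linear time per round. (2) On the same class, NC-1WL and the simplicial WL test confuse $2^{\Omega(n)}$ non-isomorphic graphs. (3) On every closed surface except the torus and the Klein bottle, EB-1WL determines the graph of a triangulation up to a number of candidates that does not depend on its size. For Euler genus $g\ge 3$, the worst-case number is $2^{\Theta(g\log g)}$. On the two exceptional surfaces it is unbounded.

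## 1 Introduction

A graph neural network (GNN) is *complete* on a class of graphs if it can separate any two non-isomorphic members. Ordinary message passing has the power of the 1WL test and is complete on trees [13]. The 2WL test was recently shown to be complete on planar graphs [11]. However, it stores a color for every pair of vertices, even when the graph has only linearly many edges.

Barceló, Jogl, Kozachinskiy, Lanzinger, Neumann and Rojas [2] introduced a test between these two, called EB-1WL, and a matching architecture, called EB-GNN. It keeps colors only on ordered edges and updates them through incident edges and triangles. On a fixed surface, a round takes linear time. Since triangles are the source of its extra power, it is natural to ask: *Is EB-1WL complete on planar triangulations?*

The obstacle is that a triangle of the graph need not be a face. An edge may lie in many triangles, and their messages arrive in one multiset. Even the final colors do not always tell faces from non-faces (Example 1). On other surfaces, triangles can also wind around handles. This raises a second question: *How much can EB-1WL miss about a triangulation of a given surface?*

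**Our contributions.** We answer the first question positively, and the second up to a constant factor in the exponent.

1. EB-1WL is complete on maximal planar graphs, with arbitrary vertex and edge features. Its color classes are exactly the orbits of ordered edges (Theorem 1).
2. Access to triangles does not suffice for this. NC-1WL [15] and the simplicial WL test [4] also aggregate over triangles, but they confuse exponentially many 4-connected planar triangulations of bounded degree (Theorem 2).
3. The number of triangulations of a surface that EB-1WL can confuse is bounded if and only if the Euler characteristic is nonzero. For negative Euler characteristic it is $2^{\Theta(g\log g)}$ (Theorem 3). We make no assumption on degrees, separating triangles or short non-contractible cycles.

The proofs do not try to read the embedding from the colors. We show that the colors recognize the innermost discs bounded by non-facial triangles, and we remove these discs. Each remaining edge knows what was removed next to it, but not on which side. The key observation is that choosing the side at one edge forces the choice at all others.

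**Related work.** Kiefer, Ponomarenko and Schweitzer [14] proved that 3WL identifies every planar graph. García, Montealegre, Ríos-Wilson and Valenzuela [11] lowered the dimension to two. Their theorem covers all planar graphs and arbitrary comparison graphs. Ours shows that, among triangulations, the colors of all non-adjacent pairs can be discarded.

Other complete architectures are given additional structure. PlanE [7] precomputes decompositions and canonical codes of a planar graph, and Bause et al. [3] preprocess outerplanar graphs. De Santis et al. [6] take the embedding as input and obtain completeness on all orientable surfaces by coloring pairs of ordered edges or triples of vertices. Refining ordered edges with the help of a given planar embedding goes back to Hopcroft and Tarjan [12].

Several of our tools are classical. The relation between local computation and covering spaces is due to Angluin [1], and Eitan et al. [9] use coverings to construct complexes that higher-order message passing confuses. Describing a tiling by a quotient of its flags is the idea behind Delaney–Dress symbols [8]. Lemmas 1, 6 and 7 adapt these ideas, which suffice when every triangle is a face. The contraction argument in Lemma 5 follows work on re-embeddings of triangulations [5, 16]. What is new here is the treatment of non-facial triangles by the colors.

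## 2 Preliminaries

**Graphs.** Input graphs are finite and simple and have no isolated vertices. An *arc* is an ordered pair of adjacent vertices. A *triangle* is any 3-cycle of the graph.

**The EB-1WL test.** All arcs start with the same color. One round replaces a coloring $c$ by

$$
\begin{aligned}
(u,v)\mapsto\Big(&c(u,v),\ \{\!\{c(u,x)\mid x\in N(u)\}\!\},\\
&\{\!\{(c(u,y),c(v,y))\mid y\in N(u)\cap N(v)\}\!\},\ \{\!\{c(v,z)\mid z\in N(v)\}\!\}\Big).
\end{aligned}
$$

If there are input features, the initial color of $(u,v)$ records those of $u$, $v$, $(u,v)$ and $(v,u)$. To compare graphs, we run the test on their disjoint union until the partition of the arcs stops changing. The graphs are *indistinguishable* if they then have the same multiset of colors. In that case they have the same number of vertices and of edges.

**Stable colorings.** Given an arc coloring $c$, the *color of a vertex* $u$ is $c(u)=\{\!\{c(u,x)\mid x\in N(u)\}\!\}$. The *type* of an ordered triangle $(u,v,w)$ is $(c(u,v),c(u,w),c(v,w))$. We call $c$ *stable* if $c(u,v)$ determines

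- **(S1)** the color $c(v,u)$;
- **(S2)** the color $c(u)$, and hence the degree of $u$;
- **(S3)** the multiset of types of the ordered triangles $(u,v,y)$.

Here and below, "determines" is meant across all graphs being compared. The final EB-1WL coloring is stable. A stable coloring remains stable if we delete all vertices with certain colors, because the color of an arc determines whether it is deleted.

**Triangulations.** Surfaces are connected and, unless stated otherwise, closed. The Euler genus of $\Sigma$ is $g=2-\chi(\Sigma)$. A *triangulation* of $\Sigma$ is a simplicial complex homeomorphic to $\Sigma$, and the test is run on its graph. The graphs of triangulations of the sphere are the maximal planar graphs with at least four vertices. For use in inductions, we also allow the *degenerate* sphere, which consists of two faces glued along one triangle.

A *flag* $\varphi$ is a face with an ordering $(u,v,w)$ of its vertices. Its *flip* $\varphi^*$ is the flag that starts with $(u,v)$ and belongs to the other face on $uv$. Any two flags of a triangulation are connected by flips and reorderings.

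## 3 Edge-based WL test on triangulations

In this section we fix finitely many triangulations and a stable coloring $c$ of the disjoint union of their graphs. We write $T$ and $\tilde T$ for any two of them, possibly equal. Isomorphisms of colored triangulations preserve both faces and colors.

**Example 1.** Take the octahedron and insert a vertex of degree three into each of four pairwise edge-disjoint faces. The automorphism group of the resulting graph is transitive on the 24 original arcs. Hence the eight original triangles have the same type, although only four of them are still faces. ▲

**Visible faces.** An edge is *thin* if it lies in exactly two triangles, and *thick* if it lies in more. Both triangles on a thin edge are faces, so a non-facial triangle has three thick edges. A triangle is *visible* if it has a thin edge. An edge is *regular* if it lies in two visible triangles, which are then its two faces. Thin edges are regular.

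By (S1) and (S3), all these properties are determined by colors. The type of a flag determines the types of its reorderings. If $\varphi$ starts with a regular edge, the two visible types on that edge are those of $\varphi$ and $\varphi^*$. Therefore:

$$
\text{if $\varphi$ starts with a regular edge, its type determines the type of $\varphi^*$.}\tag{1}
$$

Let $U$ be a triangulated surface, possibly infinite and possibly with boundary. A simplicial map $f\colon U\to T$ is an *unfolding* if it maps faces onto visible faces, maps interior edges to regular edges, and is a local homeomorphism at all interior points.

**Lemma 1.** *Let $f\colon U\to T$ be an unfolding with $U$ simply connected. Let $\varphi$ be a flag of $U$, and let $\tilde\varphi$ be an ordered triangle of $\tilde T$ with the type of $f(\varphi)$. Then there is an unfolding $\tilde f\colon U\to\tilde T$ with $\tilde f(\varphi)=\tilde\varphi$ and $c\circ\tilde f=c\circ f$.*

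*Proof.* The triangle $\tilde\varphi$ is visible, so it is a flag. Map $\varphi$ to $\tilde\varphi$ and continue along walks of faces: whenever a walk crosses an interior edge of $U$, cross the image of that edge in $\tilde T$. By (1), the colors continue to agree with those given by $f$.

A walk once around an interior vertex $x$ crosses $\deg f(x)$ edges. By (S2), the image of $x$ in $\tilde T$ has the same degree. So this walk returns to the same map on its first face. As $U$ is simply connected, two walks with the same ends differ by such loops and by backtracking. Hence the map on each face is well defined.

The faces at any vertex of $U$ are connected through interior edges, so these maps agree on shared vertices. They form a simplicial map that is bijective on the star of each interior edge and vertex. ∎

**Caps.** A *cap* of $T$ is a closed disc in the surface that is bounded by a non-facial triangle and whose interior edges are all thin. Every face of a cap has an interior edge and is therefore visible.

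**Lemma 2.** *If $T$ has a contractible non-facial triangle, then it has a cap.*

*Proof.* A contractible simple closed curve bounds a disc. Among the discs bounded by non-facial triangles, choose $D$ with the fewest faces. Let $e$ be an interior edge of $D$. The only edges between boundary vertices of $D$ are its three boundary edges. Thus $e$ has an interior endpoint, and every triangle through $e$ lies in $D$. Such a triangle bounds a smaller disc, so it is a face. Hence $e$ is thin. ∎

**Lemma 3.** *Let $\varphi$ be a flag in a cap $D$ of $T$, and let $\tilde\varphi$ be an ordered triangle of $\tilde T$ of the same type. Then there is an isomorphism from $D$ onto a cap of $\tilde T$ that maps $\varphi$ to $\tilde\varphi$.*

*Proof.* The inclusion of $D$ is an unfolding. Lemma 1 gives a color-preserving unfolding $\psi\colon D\to\tilde T$ with $\psi(\varphi)=\tilde\varphi$. It maps $\partial D$ bijectively onto a triangle $C$ with thick edges. Interior edges of $D$ are thin, and interior vertices meet only thin edges. Their images have the same properties, so $\psi(\operatorname{int}D)$ avoids $C$.

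It follows that $\psi\colon\operatorname{int}D\to\tilde T\setminus C$ is a proper local homeomorphism, hence a covering of one component. Each edge of $C$ has exactly one preimage, which lies in exactly one face of $D$. The image of that face is therefore covered once. So the covering has degree one, and $\psi$ is an embedding.

It remains to show that $C$ is not a face. If it were, it would not be a face of $\psi(D)$, since it is not visible. Together with $\psi(D)$ it would form all of $\tilde T$. Every other triangle would then contain a thin edge and be a face. Thus the edges of $C$ would be thin, a contradiction. ∎

**Peeling.** The faces of a cap form a connected component under adjacency across thin edges. Hence distinct caps have disjoint interiors. A boundary vertex of a cap meets a thick edge, so it is not interior to any cap.

Let $T^-$ be obtained from $T$ by replacing every cap with a single face. This is a triangulation of the same surface. Indeed, if two of its faces have the same boundary, they make up the whole surface, and $T^-$ is the degenerate sphere.

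By (S3) and Lemma 3, the color of a vertex determines whether it is interior to a cap. So peeling all our triangulations deletes exactly the vertices with certain colors, and **the coloring remains stable**.

For a flag $\varphi$ of $T^-$, we define its *filling* $\delta_T(\varphi)$ as follows. If the face of $\varphi$ is a face of $T$, the filling is $\emptyset$. Otherwise, it is the isomorphism class of the colored cap that the face replaced, with the three boundary vertices ordered as in $\varphi$.

**Lemma 4.**

*(a) The color of the first arc of a flag $\varphi$ of $T^-$ determines the multiset $\{\!\{\delta_T(\varphi),\delta_T(\varphi^*)\}\!\}$.*

*(b) Let $\theta\colon T^-\to\tilde T^-$ be an isomorphism. If $\delta_{\tilde T}(\theta\varphi)=\delta_T(\varphi)$ for one flag $\varphi$, then $\theta$ extends to an isomorphism $T\to\tilde T$.*

*Proof.* (a) Let $(u,v)$ be the first arc of $\varphi$. Since $u$ and $v$ survive the peeling, every cap containing $uv$ has it on its boundary. Each such cap has exactly one flag starting with $(u,v)$. By Lemma 3, the type of an ordered triangle $(u,v,y)$ of $T$ determines whether it is such a flag. If it is, the type also determines the cap with $u$ and $v$ marked. By (S3), the color $c(u,v)$ therefore determines the nonempty members of the multiset. The remaining members are $\emptyset$.

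(b) Consider the set of flags on which $\delta_{\tilde T}\circ\theta$ and $\delta_T$ agree. It is nonempty and closed under reordering. By (a), it is closed under flips. So it contains all flags, and $\theta$ extends over every cap. ∎

## 4 The distinguishing power of EB-1WL on triangulations

We first prove completeness on the sphere (Sec. 4.1). We then compare EB-1WL with other tests that use triangles (Sec. 4.2), and finally treat the remaining surfaces (Sec. 4.3).

### 4.1 Completeness on the sphere

**Theorem 1.** *Let $G$ and $H$ be maximal planar graphs with at least three vertices, and let $c$ be a stable coloring of their disjoint union. If an arc $(u,v)$ of $G$ and an arc $(\tilde u,\tilde v)$ of $H$ have the same color, then a color-preserving isomorphism $G\to H$ maps $(u,v)$ to $(\tilde u,\tilde v)$. In particular, EB-1WL distinguishes any two non-isomorphic maximal planar graphs.*

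*Proof.* The idea is to prove the statement for flags first, because a flag supplies the one choice of side that Lemma 4 requires. Let $T$ and $\tilde T$ be triangulations of the sphere with graphs $G$ and $H$. Both parts use induction on the number of vertices of $T$.

**Part 1:** *If flags $\varphi$ of $T$ and $\tilde\varphi$ of $\tilde T$ have the same type, then an isomorphism $T\to\tilde T$ maps $\varphi$ to $\tilde\varphi$.*

If $T$ is degenerate, its edges lie in only one triangle. Then $\tilde T$ is also degenerate, and the claim is immediate.

Suppose that $T$ is non-degenerate and has no cap. By Lemma 2, all its triangles are faces, so all its edges are thin. Applying Lemma 1 to the identity of $T$ gives a color-preserving covering $T\to\tilde T$ that maps $\varphi$ to $\tilde\varphi$. It is an isomorphism because $\tilde T$ is simply connected.

Now suppose that $T$ has a cap. We choose flags $\varphi^-$ of $T^-$ and $\tilde\varphi^-$ of $\tilde T^-$ with the same type and the same filling.

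- If $\varphi$ is not in a cap, then neither is $\tilde\varphi$, by Lemma 3. Put $\varphi^-=\varphi$ and $\tilde\varphi^-=\tilde\varphi$.
- If $\varphi$ is in a cap $D$, let $\psi\colon D\to\tilde D$ be the isomorphism from Lemma 3. Let $\varphi^-$ be any flag of the face replacing $D$. Let $\tilde\varphi^-$ be the flag of the face replacing $\tilde D$ that corresponds to it under $\psi$.

By induction, an isomorphism $T^-\to\tilde T^-$ maps $\varphi^-$ to $\tilde\varphi^-$. By Lemma 4(b), it extends to $T\to\tilde T$. In the second case we use $\psi$ as the extension over $D$. In both cases $\varphi$ is mapped to $\tilde\varphi$.

**Part 2:** *If $c(u,v)=c(\tilde u,\tilde v)$, then these two arcs start flags of the same type.*

This is clear if $T$ is degenerate. If $uv$ lies in a visible triangle, (S3) gives a triangle of the same type on $(\tilde u,\tilde v)$, and both triangles are faces.

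Otherwise, $uv$ is thick, so $T$ has a cap by Lemma 2. Neither $uv$ nor $\tilde u\tilde v$ lies in a visible triangle, so neither belongs to a cap. Both edges thus survive the peeling together with their faces. We apply the induction hypothesis to $T^-$ and $\tilde T^-$.

Parts 1 and 2 together prove the theorem. ∎

**Corollary 1.** *Let $G$ be a maximal planar graph with at least three vertices.*

*(a) The EB-1WL color classes of $G$ are the orbits of $\operatorname{Aut}(G)$ on arcs.*

*(b) EB-1WL distinguishes $G$ from every non-isomorphic planar graph. If $\operatorname{Aut}(G)$ is trivial, it distinguishes $G$ from every non-isomorphic graph.*

*(c) EB-1WL is also complete on graphs of triangulated discs whose boundary vertices are marked. These include all triangulations of planar point sets with the boundary of the convex hull marked.*

*Proof.* For (a), take $H=G$ in Theorem 1.

For (b), a planar graph with as many vertices and edges as $G$ is maximal planar. If $\operatorname{Aut}(G)$ is trivial, then all vertex colors are distinct by (a). The multiset of arc colors is then an edge list of $G$.

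For (c), take two indistinguishable discs. In each, join a new vertex $o$ to all boundary vertices, which gives a triangulation of the sphere. Put $c(o,v)=(\mathrm{out},c(v))$ and $c(v,o)=(\mathrm{in},c(v))$. The color of an old arc determines whether it gains a triangle, and of which type. The color $c(v)$ determines the types of the triangles on $ov$. The two new vertices get the same color, because the discs have the same multiset of boundary vertex colors. So the extended coloring is stable, and Theorem 1 applies. ∎

**Computational cost.** By [2, Proposition 1], a round on a graph with $m$ edges and arboricity $\alpha$ takes $O(\alpha m)$ time and $O(m)$ space. For planar graphs both bounds are $O(n)$, and the $O(n)$ arcs admit only $O(n)$ refining rounds. By [2, Theorem 4], any two graphs distinguished by EB-1WL are distinguished by some EB-GNN. Thus EB-GNNs are complete on maximal planar graphs.

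**Example 2.** Planarity is needed in the first claim of Corollary 1(b). Join two non-adjacent vertices to all vertices of $C_8$, and do the same with two disjoint copies of $C_4$. The first graph is maximal planar. Coloring the arcs of both graphs as apex-to-cycle, cycle-to-apex and cycle-to-cycle is stable, so the graphs are indistinguishable. ▲

### 4.2 Separation from NC-1WL and simplicial WL

NC-1WL [15] refines the color of a vertex by the multiset of colors of its neighbors and the multiset of color pairs of adjacent neighbors. The simplicial WL test (SWL) [4] colors the unordered simplices of the clique complex. It refines the color of a simplex by the colors of its facets, its cofacets, and the simplices adjacent to it through a facet or cofacet.

**Theorem 2.** *For every $L\ge1$ and $n=12L+6$, there are at least $2^L/(12n)$ pairwise non-isomorphic maximal planar graphs on $n$ vertices, no two of which are distinguished by NC-1WL or by SWL. They are 4-connected and have maximum degree at most 10.*

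*Proof.* We stack $L$ layers that each twist left or right, and show that neither test compares the twists.

Take 4-cycles, called *rings*, on the vertices $r_{i,j}$ with $0\le i\le L$ and $j\in\mathbb Z_4$. Add the edges $r_{i-1,j}r_{i,j}$. Join one new vertex $p$ to the first ring and another to the last ring. Fix $\sigma\in\{1,-1\}^L$. For $1\le i\le L$ and $j\in\mathbb Z_4$, add a path

$$r_{i-1,j},\ x,\ y,\ r_{i,j+\sigma_i}$$

with new vertices $x$ and $y$, and join both of them to $r_{i-1,j+\sigma_i}$ and $r_{i,j}$. This triangulates the four squares of *layer* $i$, which lies between rings $i-1$ and $i$.

The resulting triangulation $T_\sigma$ has $12L+6$ vertices. Ring vertices have degree 7 or 10, and all others have degree 4. Every triangle is a face, so the graph is 4-connected.

**Part 1: Indistinguishability.** Color each simplex by its orbit under the rotation $j\mapsto j+1$. The reflection $j\mapsto-j$ turns a layer of sign $-1$ into a layer of sign $1$, and we use it to give their orbits common names. These names are consistent between consecutive layers, because each ring has one orbit of vertices and one orbit of unordered edges.

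For a simplex of a given color, each layer contributes the same multisets of facet and cofacet colors, whatever its sign. The same holds for the neighbor colors and color pairs that NC-1WL collects at a vertex. Hence neither test refines this coloring on the disjoint union of all $T_\sigma$. The class sizes do not depend on $\sigma$, so neither test distinguishes any two of the graphs.

**Part 2: Counting.** The graph $T_\sigma$, rooted at the ordered triangle $(p,r_{0,0},r_{0,1})$, determines $\sigma$. The root identifies ring 0 with its labels. Suppose that everything up to ring $i-1$ has been identified. Let $x$ be the third vertex of the face of layer $i$ on $r_{i-1,0}r_{i-1,1}$, and let $y$ be its unique neighbor of degree 4. Then $\sigma_i=1$ if and only if $y$ is adjacent to $r_{i-1,1}$. This in turn identifies layer $i$ and ring $i$.

Each graph has fewer than $12n$ ordered triangles. So each isomorphism class contains fewer than $12n$ of the $2^L$ graphs $T_\sigma$. ∎

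### 4.3 Other surfaces

The *ambiguity* $A(\Sigma)$ is the supremum of the sizes of families of graphs that triangulate $\Sigma$, are pairwise non-isomorphic, and are pairwise indistinguishable by EB-1WL. By Theorem 1, the sphere has ambiguity 1.

**Theorem 3.** *The ambiguity $A(\Sigma)$ is finite if and only if $\chi(\Sigma)\neq0$. If $\chi(\Sigma)<0$ and $g$ is the Euler genus of $\Sigma$, then $A(\Sigma)\ge2$ and*

$$A(\Sigma)=2^{\Theta(g\log g)}.$$

The proof uses two known results. The first is due to Joret and Wood [10]. A triangulation of Euler genus $g\ge1$ without thin edges is called *irreducible*, and it has at most $13g-4$ vertices.

The second is the classification of compact 2-orbifolds [17, §2; 18, Ch. 13]. Let $\Gamma$ be a group of automorphisms of a simply connected triangulated surface $U$, possibly infinite or with boundary, that has finitely many orbits of faces. Then $Q=U/\Gamma$ is a compact orbifold with fundamental group $\Gamma$. A freely acting subgroup $\Lambda$ of index $d$ satisfies $\chi(U/\Lambda)=d\,\chi(Q)$. We need three standard consequences of the classification.

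- **(O1)** $\Gamma$ is generated by $O(1+|\chi(Q)|)$ elements. Indeed, each handle, cross-cap, boundary circle, cone point, corner and end of a mirror adds $O(1)$ generators to the standard presentation and lowers $\chi(Q)$ by at least $1/4$.
- **(O2)** If $U$ has no boundary and $\chi(Q)<0$, then $\chi(Q)\le-1/84$.
- **(O3)** If $U$ is a sphere, then $\Gamma$ is conjugate to a group of orthogonal maps. In particular, it has at most one involution without fixed points.

*Proof of Theorem 3.* The idea for the upper bound is as follows. Repeated peeling loses only a constant factor, however many steps it takes. Afterwards, all but $O(g)$ faces are visible. The visible faces form coverings, of total degree $O(g)$, of orbifolds that are determined by the colors.

Assume $g\ge1$. Take a finite family of indistinguishable graphs that triangulate $\Sigma$. Fix a triangulation for each, and give them their joint stable coloring. Let $\mathcal F_0$ be the set of isomorphism classes of these colored triangulations. Parts 1–3 bound $|\mathcal F_0|$, and Part 4 gives the lower bounds.

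**Part 1: Removing the caps.** Put $\mathcal F_{i+1}=\{T^-\mid T\in\mathcal F_i\}$. Each step deletes the same vertex colors from all members, so the members of $\mathcal F_i$ have equal multisets of colors. Let $s$ be the first index at which there are no caps. We claim that

$$|\mathcal F_0|\le 8\,|\mathcal F_s|.\tag{2}$$

Fix $S\in\mathcal F_{i+1}$, and identify $T^-$ with $S$ for every preimage $T\in\mathcal F_i$. By Lemma 4(a), the filling of a fixed flag of $S$ has at most two possible values. By Lemma 4(b), this value determines $T$. So $S$ has at most two preimages.

Suppose that it has two, $T$ and $\tilde T$. By Lemma 4(b), their fillings differ at every flag $\varphi$ of $S$. Lemma 4(a) then gives

$$\delta_{\tilde T}(\varphi)=\delta_T(\varphi^*)\ \neq\ \delta_T(\varphi)=\delta_{\tilde T}(\varphi^*).$$

One of these two values is nonempty, and a nonempty filling records the type of its flag. Hence $\varphi$ and $\varphi^*$ have the same type. As this holds for every $\varphi$, all faces of $S$ carry the same multiset of vertex colors. So at most three vertex colors occur in $\mathcal F_{i+1}$.

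The number of vertex colors drops at every step. Thus two preimages occur in at most three steps, which proves (2).

**Part 2: Hidden faces and patches.** Call a face *hidden* if it is not visible.

**Lemma 5.** *A triangulation of Euler genus $g\ge1$ without caps has at most $28g$ hidden faces.*

*Proof.* Call a face *locked* if each of its edges lies in a non-contractible triangle. By Lemma 2, every hidden face is locked.

Contracting a thin edge gives another triangulation of the same surface. No non-contractible triangle contains that edge, so every such triangle remains a non-contractible triangle. The two faces on the contracted edge are not locked, and all other faces remain distinct faces. Hence the number of locked faces does not decrease.

Repeating this leads to an irreducible triangulation. By Euler's formula, it has at most $2(13g-4)-4+2g<28g$ faces. ∎

For $T\in\mathcal F_s$, take disjoint copies of its visible faces and glue them along the regular edges. We call the components *patches*. Each patch is a compact colored triangulated surface, and its boundary edges are exactly its irregular edges.

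**Lemma 6.** *Fix a type $\tau$ and $d\ge1$. Consider all patches of members of $\mathcal F_s$ that have exactly $d$ flags of type $\tau$. There are a simply connected $U$ and a group $\Gamma$, as above, such that each of these patches is $U/\Lambda$ for a freely acting subgroup $\Lambda\le\Gamma$ of index $d$. The patches have a common Euler characteristic $e$ and form at most $d^{O(d+|e|)}$ isomorphism classes.*

*Proof.* Let $U$ be the universal cover of one such patch $P$, with the lifted colors. Let $\Gamma$ be its group of color-preserving automorphisms.

The map $U\to P\to T$ is an unfolding. By Lemma 1, any flag of $U$ can be sent to any flag of the same type, in any patch $\tilde P$, by a color-preserving map $U\to\tilde P$. This map sends interior edges to interior edges and boundary edges to boundary edges, and it commutes with flips. It is therefore also bijective on the fan of faces at each boundary vertex. So it is a covering.

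Taking $\tilde P=P$ and lifting these coverings to $U$ shows that $\Gamma$ is transitive on the flags of each type. It acts freely on flags, since an automorphism is determined by the image of one flag. Hence every patch under consideration is $U/\Lambda$ for a deck group $\Lambda\le\Gamma$, and the index of $\Lambda$ is the number $d$ of flags of type $\tau$ in the patch. Its Euler characteristic is $e=d\,\chi(U/\Gamma)$.

By (O1), $\Gamma$ has $r=O(1+|e|/d)$ generators. Each subgroup of index $d$ is the stabilizer of the point 1 under a homomorphism $\Gamma\to S_d$. So there are at most $(d!)^r\le d^{O(d+|e|)}$ such subgroups. ∎

**Part 3: Bounding $|\mathcal F_s|$ when $\chi(\Sigma)\ne0$.** An edge is irregular exactly when it lies on a hidden face. Since regularity is determined by colors, either no member of $\mathcal F_s$ has a hidden face, or all of them do.

In the first case, every member is a single patch. By (S3), all members have the same number $d\geq 1$ of flags of some fixed type, so Lemma 6 applies to them together. If $\chi(\Sigma)<0$, then $d\le84|\chi(\Sigma)|$ by (O2), and thus $|\mathcal F_s|\le2^{O(g\log g)}$. If $\Sigma$ is the projective plane, then $U$ is a sphere and $\Lambda$ is generated by an involution without fixed points. By (O3), $|\mathcal F_s|=1$.

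In the second case, let $T\in\mathcal F_s$ have $h$ hidden faces, so $1\le h\le28g$. There are at most $3h$ irregular edges, and each lies in at most one visible face. Every patch has a boundary edge, since otherwise it would contain all faces of $T$. So $T$ has patches $P_1,\dots,P_q$ with $q\le3h$.

In each $P_i$, choose a flag that starts with a boundary arc. Let $\tau_i$ be its type, and let $d_i$ be the number of flags of $P_i$ with this type. All these flags start with irregular arcs, so

$$\textstyle\sum_i d_i\le6h.$$

All members of $\mathcal F_s$ have the same types. Hence the $\tau_i$ come from a set of at most $168g$ types that does not depend on $T$.

Passing from $T$ to its patches loses $h$ faces and at most $3h$ vertices, and it does not increase the number of edges. Thus $\sum_i\chi(P_i)\ge\chi(\Sigma)-4h$. Since $\chi(P_i)\le1$, we get

$$\textstyle\sum_i|\chi(P_i)|\le2q-\sum_i\chi(P_i)\le10h+g.$$

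The colored triangulation $T$ is specified by the following data:

1. the number $h$ and the list of pairs $(\tau_i,d_i)$;
2. the patches $P_i$, for which Lemma 6 leaves at most $\prod_i d_i^{O(d_i+|\chi(P_i)|)}$ choices;
3. a pairing, with orientations, of the at most $6h$ free sides of the patches and the hidden faces;
4. the colors of the at most $6h$ irregular arcs, taken from a fixed set of at most $168g$ colors.

Each item has at most $(2g)^{O(g)}$ choices. Together with (2), this shows that $A(\Sigma)\le(2g)^{O(g)}$ whenever $\chi(\Sigma)\ne0$.

**Part 4: Lower bounds.** Our examples have no non-facial triangles, so their graphs determine their faces.

**Lemma 7.** *Two triangulations without non-facial triangles are indistinguishable if they have the same number of vertices and isomorphic universal covers.*

*Proof.* The covering maps are bijective on the neighbors of each vertex and on the triangles of each edge. By induction, an arc and its lifts have the same color in every round. So the two graphs have the same set of colors.

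Let $n_a$ be the number of vertices of color $a$ in one of the graphs. Fix an arc color whose tail has color $a$ and whose head has color $b$. Counting the arcs of this color from both ends shows that the color determines $n_a/n_b$. The graphs are connected and have equally many vertices, so all the numbers $n_a$ agree between them. Hence so do the multisets of arc colors. ∎

*The case $\chi(\Sigma)=0$.* Take the triangular lattice with vertices $(i+j/2,\ j\sqrt3/2)$ for $i,j\in\mathbb Z$. For integers $4\le a\le b$, form its quotient by the group generated by

$$(x,y)\mapsto(x+a,\ y)\qquad\text{and}\qquad(x,y)\mapsto(\pm x,\ y+b\sqrt3).$$

The sign $+$ gives a torus and the sign $-$ gives a Klein bottle. The quotient has $2ab$ vertices. Its shortest non-contractible closed walk has length $a\ge4$, so it is a triangulation without non-facial triangles. The choices $a=2^i$ and $b=2^{2k-i}$ for $2\le i\le k$ give $k-1$ non-isomorphic graphs. They are indistinguishable by Lemma 7, so $A(\Sigma)=\infty$.

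*The case $\chi(\Sigma)=-k<0$.* Glue two regular right-angled hyperbolic hexagons along three alternate sides. This gives a pair of pants whose three boundary circles, or *cuffs*, consist of two sides each.

Let $M$ be a connected multigraph with $k$ vertices and maximum degree at most three, where loops are allowed. Take one pair of pants for each vertex. For each edge, glue two cuffs corner to corner. Close each remaining cuff by identifying antipodal points. The resulting surface has Euler characteristic $-k$. If $M$ is cubic, we choose the gluings so that the surface is orientable. Otherwise it is non-orientable.

Four right angles meet at every corner. Thus, for every $M$, the universal cover is the tiling of the hyperbolic plane generated by reflecting one hexagon in its sides. These reflections preserve the set of cuff sides.

Now bisect every cuff side, cone each hexagon from its center, and apply barycentric subdivision twice. The first subdivision is a regular cell complex, and the second is its order complex. Hence the result $T_M$ is a triangulation without non-facial triangles. By Lemma 7, all $T_M$ with the same $k$ are indistinguishable.

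In $T_M$, the hexagon centers have degree 36, the corners have degree 32, and the midpoints of cuff sides have degree 16. The vertices created by the first subdivision have degree 8 or 12, and those created by the second have degree 4 or 6. The cuffs are exactly the union of the paths with degree sequence $16,4,8,4,32$. Cutting along them recovers the pairs of pants and their adjacencies. So the graph of $T_M$ determines $M$.

It remains to count the choices of $M$. There are always at least two. If $\Sigma$ is orientable, then $k$ is even, and we take one cubic multigraph with a loop and one without. If $\Sigma$ is non-orientable, we take the path and the cycle on $k$ vertices.

For even $\ell$, adding a perfect matching to a labeled $\ell$-cycle gives $(\ell-1)!!$ cubic multigraphs. Each isomorphism class occurs at most $\ell\,3^\ell$ times, since the labeling is given by a walk. So there are $2^{\Omega(\ell\log\ell)}$ classes. In the orientable case we take $\ell=k$. In the non-orientable case we take the even $\ell\in\{k-1,k-2\}$ and subdivide one edge $k-\ell$ times. As $k=g-2$, this gives $A(\Sigma)\ge2^{\Omega(g\log g)}$ and finishes the proof of the theorem. ∎

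## 5 Conclusion, Limitations and Future work

Messages between ordered edges along triangles suffice to decide isomorphism of maximal planar graphs, without an embedding and in linear memory. On other surfaces, what EB-1WL misses about a triangulation is bounded in terms of the genus alone, except on the torus and the Klein bottle.

*Limitations.* Our guarantees compare graphs on the same surface, and Example 2 shows that some such restriction is necessary. The linear time bound is per round, and we only bound the number of rounds by $O(n)$. For the projective plane, we prove that the ambiguity is finite but do not determine its value.

*Future work.* The projective plane is the only closed surface for which completeness remains undecided. It would also be interesting to find the constant in the exponent of Theorem 3, and to characterize the maximal planar graphs that EB-1WL distinguishes from all other graphs.
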